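# THE EXACT DECISION TREE TRADEOFF FOR GAUSSIAN KERNEL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how far extra space can reduce the query cost of high-dimensional Gaussian Kernel Density Estimation (KDE) at density $\mu$. A recent hashing based tradeoff stops improving at query time $\approx 1/\mu^{0.05}$, and its authors ask whether constant query KDE is possible in polynomial space. We determine the tradeoff, including its leading constant, for decision trees: data-structures whose queries follow one path, with arbitrary data-dependent node contents. If a query reads $w$ bits, with $w$ between a large enough power of $\ln(1/\mu)$ and $1/\sqrt\mu$, then the optimal number of nodes $S$ satisfies

$$\ln S\cdot\ln w\approx\tfrac14\ln^2(1/\mu)$$

up to a factor arbitrarily close to one. The lower bound needs no hardness assumption. The upper bound holds for worst-case datasets and has query time $O(w)$ on a real RAM. In the cell-probe model, we show that a constant number of probes to cells of sufficiently large polylogarithmic size requires $\exp(\Theta(\ln^2(1/\mu)/\ln\ln(1/\mu)))$ cells, and that one probe attains this. Thus the query exponent can be made arbitrarily small in polynomial space, but the number of probes cannot be made constant.

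## 1 INTRODUCTION

A KDE data-structure stores a multiset $\mathcal P\subset\mathbb R^d$ and, on a query $q$, returns with probability $0.9$ a $1\pm\epsilon$ approximation of

$$\mu^*=\frac1{|\mathcal P|}\sum_{p\in\mathcal P}K(p,q),\qquad K(p,q)=e^{-\|p-q\|^2/2}.$$

Other bandwidths reduce to this one by scaling. Costs are measured against a known number $\mu$ with $\mu/4\le\mu^*\le\mu$. We write $L=\ln(1/\mu)$.

Uniform sampling has query time about $1/\mu$. Hashing lowered the exponent to $1/2$ (Charikar & Siminelakis, 2017) and then to $0.173$ (Charikar et al., 2020). The manuscript *Faster Kernel Density Estimation via Hashing Based Time-Space Tradeoffs*, which we cite as FKDE, reaches about $0.05$ with space $1/\mu^{4.15}$. Further space does not help that scheme. In its setting $\rho_q=0$, where a query opens only $\mu^{-o(1)}$ buckets, the exponent stays near $0.09$.

FKDE asks for either a constant query data-structure in polynomial space or a proof that none exists. We show that neither plateau is inherent, and that a different obstruction takes their place.

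### 1.1 OUR CONTRIBUTIONS

All results assume that $d$, $1/\epsilon$ and the bit length of a coordinate are $L^{O(1)}$. The lower bounds take $\epsilon\le1/4$ and $d\ge L^4$. Formal statements are in Section 6.

**Theorem 1.** *(Informal) For $L^{\omega(1)}\le w\le\mu^{-1/2}$, the smallest decision tree for Gaussian KDE that reads $w$ bits per query has*

$$\exp\Big((1\pm o(1))\frac{L^2}{4\ln w}\Big)$$

*nodes.*

In particular, query exponent $\xi\le1/2$ is achievable with space exponent arbitrarily close to $\xi+1/(4\xi)$. This is about $2.87$ at $\xi=0.09$, and every space exponent above $5.05$ gives $\xi<0.05$.

**Theorem 2.** *(Informal) For $L^{C}\le w\le\mu^{-1/3}$, with $C$ a large constant, KDE with $O(1)$ probes to $w$-bit cells needs $\exp(\Omega(L^2/\ln w))$ cells. One probe suffices with $\exp(O(L^2/\ln w))$ cells. With $\mathrm{poly}(1/\mu)$ cells of $L^{O(1)}$ bits, $\Omega(L/\ln L)$ probes are necessary.*

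**Theorem 3.** *(Informal) The lower bound of Theorem 1 also holds for $w^{o(1)}$ trees used together, provided their answers are combined by adding nonnegative estimates, with small expected error, or by pooling reported points.*

Theorem 2 answers the question of FKDE when "constant query" means a constant number of probes. When it means time $\mu^{-o(1)}$, Theorems 1 and 3 answer it for trees and for the stated forests, but not for arbitrary data-structures. Schemes that follow polynomially many paths can beat the single-path tradeoff, as FKDE and Charikar et al. (2020) do at small space. We do not determine their optimum.

### 1.2 TECHNICAL OVERVIEW

The main work is the upper bound. Write $H\approx\ln w$, and ignore lower order terms.

**KDE as recovery of balls.** Sampling turns KDE into the task of listing the balls $\{v:\|v-u_i\|^2/2\le x_i\}$ that contain the query. Two constraints hold. First, $\sum_ie^{x_i}\lesssim e^L$. Second, at most about $e^\kappa$ balls miss the query by less than $\kappa$.

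Treating this as one approximate near neighbor (ANN) problem, with approximation $1+\Theta(H/L)$ on $e^{\Theta(L)}$ points, costs space $\exp(\Theta(L^3/H^2))$. To reach $\exp(L^2/4H)$, one path must serve all radii and all margins $\kappa$ at once.

**Two tests on one path.** At most steps the query names a Gaussian vector correlated with itself. Let $I$ be the total information sent, so that the tree has about $e^I$ nodes. We use these vectors in two ways.

- The *distance test* estimates the margin of ball $i$ with variance $1/(2B_i)$. If $B_i\ge1/(4H)$, a ball of margin $\kappa$ passes with probability at most about $e^{H-\kappa}$. By the second constraint, about $e^H$ such balls pass.
- The *weight test* starts ball $i$ at weight $e^{x_i}$ and multiplies it by likelihood ratios. A ball containing the query gains a factor $e^{A_i}$. The total weight stays near $e^L$, because the query projects out any direction in which it correlates with a noticeable part of the weight. Hence only about $e^H$ balls reach weight $e^{L-H}$.

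**Why the constant is $1/4$.** The dataset controls $A_i$ and $B_i$, and it can make either one small. It cannot make both small: on every path, $\sqrt{A_i}+x_i\sqrt{B_i}\ge\sqrt I$. If $I=L^2/(4H)$ and $B_i<1/(4H)$, this forces $x_i+A_i\ge L-H$. So one of the two tests handles each ball.

**The hard instance.** We take only $w^2$ random points, and a query with correlation about $2H/L$ to one of them. That point doubles the density. Detecting it means narrowing $w^2$ candidates down to $w$, which takes information $H/(2H/L)^2=L^2/(4H)$.

### 1.3 RELATED WORK

Constant-probe ANN lower bounds go back to Andoni et al. (2006), and Andoni et al. (2008) studied decision trees for ANN. Our lower bound adapts the path sampling method of Panigrahy et al. (2010) and the hypercontractive estimate of Andoni et al. (2017). Charikar & Siminelakis (2017, Section 8) already transferred cell-probe bounds for this random instance to KDE. What we add on this side is the tuning of the instance to $w$, and a small-advantage bound that covers forests.

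The upper bound uses density constraints (Charikar et al., 2020), trees of Gaussian filters (Andoni et al., 2017; FKDE), random Fourier features (Rahimi & Recht, 2007), and channel simulation by rejection sampling (Harsha et al., 2010). Our projection steps play the role of the recentering in Andoni & Razenshteyn (2015). To our knowledge, the pair of tests and the inequality linking them are new, and no matching bounds of this kind were known for KDE. For the separate problem of additive error, see Wagner (2026).

## 2 PRELIMINARIES

### 2.1 BASIC SETUP

**Definition 4** (Setup). The dimension $d$, the number $1/\epsilon$, and the bit length of each data coordinate are at most $L^{O(1)}$. An input $(\mathcal P,q)$ is *valid* if $\mu/4\le\mu^*\le\mu$. A data-structure must succeed with probability $0.9$ on each valid input. Lower bounds are for $\epsilon\le1/4$ and $d\ge L^4$, and use coordinates of $O(\ln L)$ bits.

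Throughout, $\gamma$ is a fixed constant and $L$ is sufficiently large. Hidden constants may depend on $\gamma$ and on the exponents in Definition 4.

### 2.2 DECISION TREES

**Definition 5** (Decision tree). Preprocessing and query share a random string that is independent of the input. Preprocessing builds a rooted tree with numbered children and a nonempty bit string, its *label*, at each node. The query algorithm starts at the root. As a function of $q$, the random string and the labels seen so far, it either moves to an existing child or stops with an output. The *size* $S$ bounds the number of nodes. The *cost* $w$ bounds the total label length on every path. Computation is unrestricted.

**Remark 6.** A data-structure making $t$ adaptive probes to $m\ge2$ cells of $w$ bits unfolds into a tree of size $2m^t$ and cost $tw+1$. A scheme that computes bucket names from $q$ and the random string, and then scans those buckets, is a forest with one tree per lookup.

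For $f:\{\pm1\}^d\to\mathbb R$, let $U_\alpha f(p)=\mathbb E f(q)$, where $q$ is *$\alpha$-correlated* with $p$. This means that the coordinates of $q$ are independent signs with $\mathbb Eq_j=\alpha p_j$.

**Theorem 7** (Hypercontractivity; O'Donnell, 2014). *For $\alpha\in[0,1]$ and $\beta>0$, $\|U_\alpha f\|_{1+\beta}\le\|f\|_{1+\alpha^2\beta}$, with norms taken under the uniform measure.*

## 3 FRAMEWORK FOR SINGLE-PATH KDE

In Sections 3 and 4, fix $\gamma\in(0,1/100]$ and let $\Lambda=(1+2\gamma)L$. The following problem merges all the Level-$j$ Recovery problems of FKDE into one.

**Definition 8** (Ball Recovery). The data are vectors $u_1,\dots,u_N$ of norm $R$ in dimension $L^{O(1)}$, where $1\le R^2=O(L)$, and numbers $x_i\ge0$ with $\sum_ie^{x_i}\le e^\Lambda$. For a query $v$ of norm $R$, the *margin* of $i$ is

$$\kappa_i=\tfrac12\|u_i-v\|^2-x_i .$$

We call $i$ a *target* if $\kappa_i\le-1$. The query is promised to satisfy

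$$\sum_i\min(1,e^{-\kappa_i})\le G\tag{1}$$

for a given $G$ with $1\le G\le L^{O(1)}$. The task is to output a list containing all targets.

By (1) there are at most $G$ targets.

Set $N=\lceil2000/(\epsilon^2\mu)\rceil$ and draw $p_1,\dots,p_N$ independently and uniformly from $\mathcal P$. Call $i$ *counted* if $K(p_i,q)\ge i/N$.

**Lemma 9.** *There are numbers $x_i,R,G$ as in Definition 8 and a random map $\phi$ into the sphere of radius $R$, independent of the input and computable in time $L^{O(1)}$, with the following property. Put $u_i=\phi(p_i)$ and $v=\phi(q)$. On every valid input, with probability at least $0.97$:*

- *the number of counted indices is $(1\pm\epsilon)N\mu^*$;*
- *every counted index is a target;*
- *inequality (1) holds.*

The proof is in Appendix A. A KDE query therefore runs Ball Recovery, finds the distinct counted indices in the list, and divides their number by $N$.

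## 4 DATA-STRUCTURE FOR THE BALL RECOVERY PROBLEM

**Parameters.** For $H\in[1,L/2]$ set

$$I=\frac{\Lambda^2}{4H},\qquad \eta^2=\frac{6\ln L}{\gamma^2},\qquad \theta=4\sqrt\gamma,\qquad \ell=\ln(200G),$$

$$k=\Big\lceil\frac{2\ln(R^2+1)}{\gamma^2}\Big\rceil,\qquad T=k+\Big\lceil\frac{2(1+\theta)^2I}{\eta^2}\Big\rceil,$$

$$M=e^{(1+2\gamma)\eta^2/2},\qquad J=300\,G\,e^{(1+\gamma)H+\ell/\gamma}.$$

Since $L/2\le I\le L^2$ and $\theta\le0.4$, we have

$$\eta^2T/2=(1+\theta)^2I+O(\ln^2L)\le2I,\qquad T\le L^2.\tag{2}$$

The tree has depth $T$. For each depth, the shared random string supplies $\lceil ML\rceil$ independent standard Gaussian vectors, called *filters*.

**State of a node.** During preprocessing each node has a subspace $V$, a vector $\bar v\in V$, and three numbers for each $i$: a weight $W_i$, a precision $F_i\in[0,1]$ and a margin estimate $Y_i$. This state is not stored. Let $\Pi$ be the orthogonal projection onto $V^\perp$, and put

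$$a_i=\sqrt{\|\Pi u_i\|^2+1},\qquad\hat u_i=\Pi u_i/a_i .$$

---

**Algorithm 1:** BALL RECOVERY PREPROCESS

The root has $V=\{0\}$, $\bar v=0$, $W_i=e^{x_i}$ and $F_i=Y_i=0$. A child inherits its parent's state, apart from the changes listed below. At each node of depth less than $T$:

1. **Label.** Draw $\lceil e^{\eta^2}\rceil$ independent indices with probabilities proportional to $W_i$. Store their points.
2. **Projection children.** If $\dim V<k$, create a child for each sample $j$ with $\Pi u_j\ne0$ and each multiple $z$ of $1/(kR)$ in $[-R,R]$. With $\mathbf e=\Pi u_j/\|\Pi u_j\|$, the child has $V\leftarrow V+\mathbb R\mathbf e$ and $\bar v\leftarrow\bar v+z\mathbf e$.
3. **Filter children.** Create a child for each filter $g$ of this depth and each $b>0$ with $b^2\in\{1,\dots,\lfloor R^2\rfloor+1\}$. For every $i$ put
$$\lambda_i=\frac1{a_ib},\quad\alpha_i=\max(0,1-x_i\lambda_i),\quad s_i=\langle g,\hat u_i\rangle,\quad f_i=\min(2H\eta^2\lambda_i^2,\,1-F_i).$$
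The child has
$$W_i\leftarrow W_i\,e^{\eta\alpha_is_i-\eta^2\alpha_i^2/2},\qquad F_i\leftarrow F_i+f_i,$$
$$Y_i\leftarrow Y_i+f_i\Big(R^2-x_i-\langle u_i,\bar v\rangle-\frac{s_i}{\eta\lambda_i}\Big).$$

At each node of depth $T$, store the indices and points of

$$\mathcal L_1=\Big\{i:W_i\ge\tfrac1J\textstyle\sum_jW_j\Big\},\qquad\mathcal L_2=\{i:F_i=1,\ Y_i\le2\sqrt{H\ell}\},$$

omitting $\mathcal L_2$ if $|\mathcal L_2|>J$.

---

**Algorithm 2:** BALL RECOVERY QUERY

Start at the root and keep track of $V$. At each node of depth less than $T$:

1. Put $b=\sqrt{\lfloor\|\Pi v\|^2\rfloor+1}$ and $\hat v=\Pi v/b$. Write $\rho_i=\langle\hat u_i,\hat v\rangle$.
2. **Projection step.** If some stored sample $j$ has $\rho_j>\gamma$, take the first one. Round $\langle v,\mathbf e\rangle$ toward zero to a multiple $z$ of $1/(kR)$, and move to child $(j,z)$.
3. **Filter step.** Otherwise scan the filters of this depth. Accept $g$ with probability $\min(1,\chi(g)/M)$, where $\chi(g)=e^{\eta\langle g,\hat v\rangle-\eta^2\|\hat v\|^2/2}$. Move to child $(g,b)$ for the first accepted $g$. If none is accepted, stop with an empty list.

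At depth $T$, output the stored lists.

---

**The key inequality.** For a path followed by a query, let $A_i=\frac{\eta^2}2\sum\alpha_i^2$, summed over its filter steps.

**Lemma 10.** *Every query makes at most $k$ projection steps. If it reaches depth $T$, then every index $i$ satisfies $F_i=1$ or*

$$x_i+A_i\ge\Lambda-H+16\gamma I .$$

**Putting the tests together.** The list $\mathcal L_2$ catches the targets in the first case, and $\mathcal L_1$ catches those in the second.

**Lemma 11.** *Algorithms 1 and 2 solve Ball Recovery with probability at least $0.96$, using a tree with*

$$\ln S\le(1+12\sqrt\gamma)\frac{L^2}{4H}.$$

*The number of points stored on a path and the real RAM query time are both at most $e^{(1+\gamma)H}L^{O(1)}$. A variant has the same guarantees with $\ln S=O(L^2/H)$, and its query paths do not depend on the data.*

Both lemmas are proved in Appendix B.

## 5 A HARD INSTANCE FOR DECISION TREES

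Fix $\gamma\in(0,1)$ and $L^{10/\gamma}\le w\le\mu^{-1/2}$. Let $\sigma$ be a power of two with $2L^{-3}\le\sigma^2<8L^{-3}$, and set

$$d_0=\lceil(L+\ln3)/\sigma^2\rceil,\qquad L'=\sigma^2d_0,\qquad n=\lceil w^2\rceil,\qquad\alpha=\frac{\ln n}{L'}.$$

Then $d_0\le L^4$, $e^{-L'}=(1-o(1))\mu/3$ and $\alpha\le1$.

Draw $p_1,\dots,p_n$ independently and uniformly from $\{\pm1\}^{d_0}$. A *null* query $q$ is uniform and independent of them. A *planted* query is $\alpha$-correlated with a uniformly chosen $p_i$. The KDE input consists of these vectors scaled by $\sigma$ and padded with zeros. Repeating all points equally often changes no density, so the dataset can be made as large as desired.

**Lemma 12.** *In both cases the following holds with probability $1-e^{-\Omega(L^{3/2})}$. Every unplanted point has kernel value $(1\pm o(1))\mu/3$, and the planted point, if any, has kernel value $(1\pm o(1))n\mu/3$. Hence $\mu^*=(1\pm o(1))\mu/3$ for null queries and $\mu^*=(1\pm o(1))2\mu/3$ for planted queries. In particular the input is valid.*

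**Lemma 13.** *Consider a decision tree with Boolean output, cost $w$, and $\ln S\le(1-\gamma)L^2/(4\ln w)$. Its acceptance probabilities in the null and planted cases differ by at most $5w^{-\gamma^2/100}$.*

Both lemmas are proved in Appendix C.

## 6 KDE DATA-STRUCTURE TRADEOFFS

The following theorems hold under Definition 4. Their proofs are in Appendix D.

**Theorem 14** (Upper bound). *For every $\gamma\in(0,1)$ there is $C$ such that, for $L^C\le w\le\mu^{-1/2}$, Gaussian KDE has a decision tree of cost $w$ with*

$$\ln S\le(1+\gamma)\frac{L^2}{4\ln w}.$$

*On a real RAM it has query time $O(w)$, space $O(Sw)$ and preprocessing time $S\mu^{-1}L^{O(1)}$. There is also a one-probe data-structure, with shared randomness, that has $\exp(O(L^2/\ln w))$ cells of $w$ bits.*

**Theorem 15** (Lower bound). *Let $\gamma\in(0,1)$, $L^{10/\gamma}\le w\le\mu^{-1/2}$ and $t\le w^{\gamma^2/200}$. Suppose that $t$ decision trees, each of size $S$ and cost $w$, satisfy one of the following on all valid inputs.*

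- *(a) $t=1$, and the tree solves KDE.*
- *(b) The trees output nonnegative numbers whose sum $Z$ satisfies $\mathbb E|Z-\mu^*|\le\mu^*/4$.*
- *(c) The trees output points of $\mathcal P$. Each point that, together with its copies, contributes at least $\mu^*/3$ to the density is output by some tree with probability at least $1/2$.*

*Then $\ln S>(1-\gamma)\dfrac{L^2}{4\ln w}$.*

Since $\gamma$ is arbitrary, these two theorems give Theorems 1 and 3.

**Theorem 16** (Constant query KDE). *For a sufficiently large constant $C$:*

1. *For fixed $t\ge1$ and $L^C\le w\le\mu^{-1/3}$, the least number of $w$-bit cells in a $t$-probe KDE data-structure with shared randomness is $\exp(\Theta(L^2/\ln w))$.*
2. *A KDE data-structure with $\mu^{-O(1)}$ cells of $L^{O(1)}$ bits needs $\Omega(L/\ln L)$ probes.*
3. *For fixed $s\ge1$, a forest of type (b) or (c) with $t$ trees of size $\mu^{-s}$ and cost $w$ has $\max(t,w)\ge\mu^{-1/(6400s)}$.*

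**Remark 17.** The same theorems hold for the Laplace kernel $e^{-\|p-q\|_1}$. In Appendix A, take $y_i=\|p_i-q\|_1$ and give the frequencies independent Cauchy coordinates of scale $1/D$. In Section 5, scale by $\sigma^2$ instead of $\sigma$. All other steps are unchanged.

## A DEFERRED PROOFS FROM SECTION 3

*Proof of Lemma 9.* **Sampling.** Let $Z$ be the number of counted indices. It is a sum of independent indicators, and

$$\mathbb EZ=\mathbb E\lfloor NK(p_1,q)\rfloor\in[N\mu^*-1,\,N\mu^*].$$

Since $N\mu^*\ge500/\epsilon^2$, the bias is at most $\epsilon N\mu^*/2$. By Chebyshev's inequality, $|Z-\mathbb EZ|>\epsilon N\mu^*/2$ has probability at most $4/(\epsilon^2N\mu^*)<0.01$.

Put $y_i=\|p_i-q\|^2/2$ and $r_i=\ln(N/i)$, so that $i$ is counted exactly when $y_i\le r_i$. We have $\mathbb E\sum_ie^{r_i-y_i}=N\mu^*\sum_i1/i$. By Markov's inequality, with probability at least $0.99$,

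$$\sum_ie^{r_i-y_i}\le G_0:=100N\mu(1+\ln N)=L^{O(1)}.\tag{3}$$

**Embedding.** Let $D=2\gamma^{-1}\ln N$, $R^2=e^\gamma D$ and $\psi(y)=R^2(1-e^{-y/D})$. Then $0<\psi'\le e^\gamma$ on $[0,\infty)$, and $\psi'\ge1$ on $[0,2\ln N]$. Draw $d'=\lceil2R^4\ln(200N)\rceil$ independent frequencies $\omega_j\sim\mathcal N(0,\mathrm{Id}/D)$ and set

$$\phi(p)=\frac R{\sqrt{d'}}\big(\cos\langle\omega_j,p\rangle,\ \sin\langle\omega_j,p\rangle\big)_{j\le d'} .$$

The quantity $\frac12\|u_i-v\|^2$ is the average of the $d'$ variables $R^2(1-\cos\langle\omega_j,p_i-q\rangle)$, each with mean $\psi(y_i)$. By Hoeffding's inequality, with probability at least $1-2Ne^{-d'/(2R^4)}\ge0.99$,

$$\big|\tfrac12\|u_i-v\|^2-\psi(y_i)\big|\le1\quad\text{for all }i.\tag{4}$$

Set $x_i=\psi(r_i)+2$. Since $\ln N=L+O(\ln L)$ and $e^\gamma<1+2\gamma$,

$$\sum_ie^{x_i}\le e^2\sum_i(N/i)^{e^\gamma}\le e^2N^{e^\gamma}(1+\ln N)\le e^\Lambda .$$

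Now assume (3) and (4). If $y_i\le r_i$, then $\kappa_i\le-1$, so counted indices are targets. If $y_i>r_i$, then

$$\kappa_i\ge\psi(y_i)-\psi(r_i)-3\ge\min(y_i-r_i,\ln N)-3 .$$

In both cases $\min(1,e^{-\kappa_i})\le e^3(e^{r_i-y_i}+1/N)$. So (1) holds with $G=e^3(G_0+1)$. □

## B DEFERRED PROOFS FROM SECTION 4

*Proof of Lemma 10.* In a projection step, $\langle\Pi v,\mathbf e\rangle\ge b\rho_j>\gamma b$. Also $b^2\ge\max(1,\|\Pi v\|^2)\ge(\|\Pi v\|^2+1)/2$. The step therefore multiplies $\|\Pi v\|^2+1$ by at most $1-\gamma^2/2$. This quantity starts at $R^2+1$ and never falls below $1$, so there are at most $k$ projection steps. In particular, the child named by the query always exists.

A path to depth $T$ thus has at least $T-k$ filter steps. In each of them $\alpha_i+x_i\lambda_i\ge1$. Put $B_i=\frac{\eta^2}2\sum\lambda_i^2$. The triangle inequality in $\ell_2$ gives

$$\sqrt{A_i}+x_i\sqrt{B_i}\ge\sqrt{\eta^2(T-k)/2}\ge(1+\theta)\sqrt I .$$

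Suppose $F_i<1$ at the leaf. Then $f_i=2H\eta^2\lambda_i^2$ in every filter step, so $4HB_i=F_i<1$. As $\sqrt I=\Lambda/(2\sqrt H)$,

$$\sqrt{A_i}\ge\frac{\Lambda-x_i}{2\sqrt H}+\theta\sqrt I .$$

Both terms are nonnegative, because $x_i\le\Lambda$. Squaring and using $y^2/(4H)\ge y-H$ gives $A_i\ge\Lambda-x_i-H+16\gamma I$. □

Now fix an instance and a query satisfying (1). Define the *ideal walk* by the same state updates, except that each filter step uses a fresh $g\sim\mathcal N(\eta\hat v,\mathrm{Id})$. The proof of Lemma 10 applies to it unchanged.

**Claim 18.** *The actual and ideal walks can be coupled so that they agree with probability at least $1-2/L$.*

*Proof.* The function $\chi$ is the density of $\mathcal N(\eta\hat v,\mathrm{Id})$ with respect to $\mathcal N(0,\mathrm{Id})$. Under the former law, $\ln\chi$ is Gaussian with mean at most $\eta^2/2$ and variance at most $\eta^2$, since $\|\hat v\|\le1$. So under that law $\chi>M$ has probability at most $e^{-\gamma^2\eta^2/2}=L^{-3}$.

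Each trial therefore accepts with probability at least $1/(2M)$, and all trials fail with probability at most $e^{-L/2}\le L^{-3}$. Given success, the accepted filter has density at least $\min(\chi,M)$ with respect to $\mathcal N(0,\mathrm{Id})$. One step thus has total variation error at most $2L^{-3}$. Filters of different depths are independent, and $T\le L^2$, so the claim follows. □

The next three claims concern the ideal walk. In a filter step, $s_i=\eta\rho_i+\zeta_i$, where $\zeta_i$ is, given the past, a centered Gaussian of variance $\|\hat u_i\|^2\le1$. The numbers $\alpha_i,\lambda_i,f_i$ are determined before $g$ is drawn. For any bounded coefficients $\beta$, one per filter step and each determined before its $g$ is drawn, iterated conditioning gives

$$\mathbb E\exp\Big(\sum\beta\zeta_i-\tfrac12\sum\beta^2\Big)\le1 .\tag{5}$$

**Claim 19.** *With probability at least $0.99$, the leaf has $\sum_iW_i\le100e^{\Lambda+8\gamma I}$.*

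*Proof.* Condition on the state of a node, before its samples are drawn. Let $\tau$ be the fraction of the total weight carried by indices with $\rho_i>\gamma$. A filter step occurs with probability $(1-\tau)^{\lceil e^{\eta^2}\rceil}$.

In a filter step, $W_i$ is multiplied in expectation by at most $e^{\eta^2\alpha_i\rho_i}$. This is at most $e^{\gamma\eta^2}$ if $\rho_i\le\gamma$, and at most $e^{\eta^2}$ in any case. A projection step changes no weight. Using $\tau(1-\tau)^m\le1/m$, the total weight grows in expectation by a factor of at most

$$e^{\gamma\eta^2}+\tau(1-\tau)^{\lceil e^{\eta^2}\rceil}e^{\eta^2}\le e^{\gamma\eta^2}+1\le e^{2\gamma\eta^2}.$$

By (2), the expected final weight is at most $e^{\Lambda+2\gamma\eta^2T}\le e^{\Lambda+8\gamma I}$. Markov's inequality finishes the proof. □

**Claim 20.** *For a target $i$, the probability that the leaf has $F_i<1$ and $\ln W_i<\Lambda-H+14\gamma I-\ell/\gamma$ is at most $e^{-\ell}$.*

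*Proof.* At every node, $\frac12\|\Pi u_i-\Pi v\|^2\le x_i-1$. Also $\|\Pi u_i\|^2=a_i^2-1$ and $\|\Pi v\|^2\ge b^2-1$. Hence

$$\langle\Pi u_i,\Pi v\rangle\ge\tfrac12(a_i^2+b^2)-x_i\ge a_ib-x_i .$$

So $\rho_i\ge1-x_i\lambda_i$, which gives $\alpha_i\rho_i\ge\alpha_i^2$. At the leaf, therefore,

$$\ln W_i\ge x_i+A_i+\eta\sum\alpha_i\zeta_i .$$

Apply (5) with $\beta=-\gamma\eta\alpha_i$. By Markov's inequality, with probability at least $1-e^{-\ell}$,

$$\eta\sum\alpha_i\zeta_i\ge-\gamma A_i-\ell/\gamma\ge-2\gamma I-\ell/\gamma,$$

where we used $A_i\le\eta^2T/2\le2I$. If $F_i<1$, Lemma 10 now gives the stated bound on $\ln W_i$. □

**Claim 21.** *For a target $i$, the probability that $F_i=1$ and $i\notin\mathcal L_2$ is at most $e^{-\ell}$. Moreover, $\mathbb E|\mathcal L_2|\le J/100$.*

*Proof.* The vectors $\mathbf e$ on a path are orthonormal, and there are at most $k$ of them. So $\|v-\Pi v-\bar v\|\le1/R$ at every node. Since

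$$\kappa_i=R^2-x_i-\langle u_i,v-\Pi v\rangle-\rho_i/\lambda_i,$$

the bracket in the update of $Y_i$ is within $1$ of $\kappa_i-\zeta_i/(\eta\lambda_i)$. Put $X_i=-\sum f_i\zeta_i/(\eta\lambda_i)$. If $F_i=1$ at the leaf, the $f_i$ sum to one, and so

$$|Y_i-\kappa_i-X_i|\le1 .$$

On every path, $\sum f_i^2/(\eta\lambda_i)^2\le2H\sum f_i\le2H$. By (5), $\mathbb Ee^{cX_i}\le e^{c^2H}$ for all real $c$.

For a target with $F_i=1$ we have $Y_i\le X_i$. Taking $c=\sqrt{\ell/H}$ gives $\Pr[X_i>2\sqrt{H\ell}]\le e^{-\ell}$, which is the first assertion.

For any $i$, membership in $\mathcal L_2$ requires $-X_i\ge\kappa_i-1-2\sqrt{H\ell}$. Taking $c=-1$ gives

$$\Pr[i\in\mathcal L_2]\le e^{H+1+2\sqrt{H\ell}}\min(1,e^{-\kappa_i}).$$

Sum this over $i$, using (1) and $2\sqrt{H\ell}\le\gamma H+\ell/\gamma$. □

*Proof of Lemma 11.* **Correctness.** Exclude the following events: failure of the coupling, failure of Claim 19, $|\mathcal L_2|>J$, and the bad events of Claims 20 and 21 for each of the at most $G$ targets. Their total probability is at most

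$$2/L+0.01+0.01+2Ge^{-\ell}\le0.04 .$$

Then every target with $F_i=1$ lies in $\mathcal L_2$, and $\mathcal L_2$ is stored. Every target with $F_i<1$ carries at least a fraction $e^{-H-\ell/\gamma}/100\ge1/J$ of the total weight, so it lies in $\mathcal L_1$.

**Size.** A node has at most $D_1=L^{O(1)}$ projection children and at most $D_2=(R^2+1)\lceil ML\rceil$ filter children. Here $2D_2\le ML^3\le e^{(1+3\gamma)\eta^2/2}$. No path has more than $k$ projection edges, so $S\le(T+1)(2D_2)^TD_1^k$. By (2),

$$\ln S\le(1+3\gamma)(1+\theta)^2(1+2\gamma)^2\frac{L^2}{4H}+O(\ln^2L)\le(1+12\sqrt\gamma)\frac{L^2}{4H}.$$

**Cost.** Each of the $T\le L^2$ internal nodes on a path stores $L^{O(1)}$ points and takes time $L^{O(1)}$ to process. A leaf stores at most $2J=e^{(1+\gamma)H}L^{O(1)}$ points.

**The variant.** Omit the samples, the projection steps and $\mathcal L_1$. The path then depends only on $v$ and the shared randomness. Always $\lambda_i\ge1/(R^2+1)$, so after

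$$T'=\lceil(R^2+1)^2/(2H\eta^2)\rceil\le L^2$$

filter steps every $F_i$ equals $1$. Use $T'$ as the depth. Claims 18 and 21 give correctness, and $\ln S=O(\eta^2T')=O(L^2/H)$. □

## C DEFERRED PROOFS FROM SECTION 5

*Proof of Lemma 12.* For sign vectors $p$ and $q$, the kernel value of the scaled points is $\exp(-L'+\sigma^2\langle p,q\rangle)$. The term $\sigma^2\langle p_j,q\rangle$ is a sum of $d_0$ independent variables with values $\pm\sigma^2$. Its mean is $\alpha L'=\ln n$ for the planted point and $0$ for the others.

Since $\sigma^4d_0=O(L^{-2})$, Hoeffding's inequality bounds the probability of a deviation above $L^{-1/4}$ by $e^{-\Omega(L^{3/2})}$. A union bound over the $n\le2e^L$ points gives the kernel values. The densities follow because $n\to\infty$. □

*Proof of Lemma 13.* Put $H=\ln w$, $\ell=\gamma^2H/100$, $\delta=e^{-\ell}$ and $a=\ln S+\ell$. It suffices to prove the bound for each fixed value of the shared random string.

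Let $\nu$ be the uniform measure on the cube. Given the dataset, the planted query has law

$$\pi(A)=\frac1n\sum_iU_\alpha1_A(p_i).$$

**Step 1: one fixed set.** Let $\nu(A)\ge e^{-a}$ and $h=U_\alpha1_A/\nu(A)$, so that $\mathbb Eh=1$. By Theorem 7,

$$\mathbb Eh^{1+\beta}\le\nu(A)^{-(1+\beta)\alpha^2\beta/(1+\alpha^2\beta)}\le e^{\alpha^2a\beta(1+\beta)}.$$

Take $Q=\exp(\alpha^2a+2\alpha\sqrt{a\ell})$ and $\beta=\sqrt{\ell/(\alpha^2a)}$. Then $\mathbb E[h1_{h>Q}]\le Q^{-\beta}\,\mathbb Eh^{1+\beta}\le\delta$. Thus $\bar h=\min(h,Q)$ has $\mathbb E\bar h\ge1-\delta$ and $\mathbb E\bar h^2\le Q$.

For $y\ge0$ we have $e^{-y}\le1-y+y^2/2$. So for $c>0$,

$$\mathbb Ee^{-c\bar h}\le e^{-c(1-\delta)+c^2Q/2}.$$

Taking $c=\delta/Q$ and using the independence of the $p_i$,

$$\Pr\big[\pi(A)<(1-2\delta)\nu(A)\big]\le\Pr\Big[\tfrac1n\textstyle\sum_i\bar h(p_i)<1-2\delta\Big]\le e^{-n\delta^2/(2Q)}.\tag{6}$$

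**Step 2: transcripts.** A *transcript* lists the labels read, the child numbers chosen, and the output bit. There are at most $4^w$ sequences of nonempty labels of total length at most $w$. So there are at most $(8S)^w$ transcripts.

Associate with each transcript the set of queries on which the algorithm, when shown those labels, makes exactly those choices and then stops with that output. This set does not depend on the dataset. Step 3 shows that

$$n\ge2Q\delta^{-2}\big(w\ln(8S)+\ell\big).\tag{7}$$

By (6), (7) and a union bound, with probability at least $1-\delta$ over the dataset, every transcript set $A$ with $\nu(A)\ge e^{-a}$ has $\pi(A)\ge(1-2\delta)\nu(A)$.

Fix such a dataset. At most $2S$ transcripts are consistent with its tree, and their sets partition the cube. The parts with $\nu(A)<e^{-a}=\delta/S$ have total $\nu$-measure at most $2\delta$. Hence

$$\sum_A\max(0,\nu(A)-\pi(A))\le4\delta .$$

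The left side is the total variation distance between the two laws of the transcript. Averaging over datasets, the acceptance probabilities differ by at most $5\delta=5w^{-\gamma^2/100}$.

**Step 3: proof of (7).** Since $\alpha\le(2H+1)/L$, the hypothesis on $S$ gives

$$\alpha^2\ln S\le(1-\gamma)H+2\le H .$$

Also $\alpha\sqrt a\le\alpha\sqrt{\ln S}+\sqrt\ell$. Therefore

$$\ln(Q\delta^{-2})=(\alpha\sqrt a+\sqrt\ell)^2+\ell\le(1-\gamma)H+2+4\sqrt{H\ell}+5\ell\le H-0.55\gamma H+2 .$$

Next, $\ln(8S)\le L^2$ and $\ell\le L$, so $\ln(2w\ln(8S)+2\ell)\le H+3\ln L$. As $\gamma H\ge10\ln L$, these two bounds sum to at most $2H\le\ln n$. □

## D DEFERRED PROOFS FROM SECTION 6

*Proof of Theorem 14.* Choose $\gamma'\le1/100$ with $(1+12\sqrt{\gamma'})(1+2\gamma')\le1+\gamma$. Apply Lemmas 9 and 11 with $\gamma'$ and $H=\ln w/(1+2\gamma')$. The failure probability is at most $0.03+0.04<0.1$, and the size is as claimed.

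A label represents $u_i$ by the pair $(i,p_i)$, which has $L^{O(1)}$ bits. From this pair the query computes $\phi(p_i)$ and checks whether $i$ is counted. The cost and the query time are therefore $e^{(1+\gamma')H}L^{O(1)}$. This is at most $w=e^{(1+2\gamma')H}$ when $C$ is large enough.

The random frequencies and filters occupy $L^{O(1)}$ words. Each node's state is computed from its parent's in time $NL^{O(1)}$. This gives the space and preprocessing bounds.

For the one-probe data-structure, use the variant in Lemma 11 and store each leaf label in one cell. □

*Proof of Theorem 15.* Suppose $\ln S\le(1-\gamma)L^2/(4\ln w)$, and use the instance of Section 5. Let $\Delta=5w^{-\gamma^2/100}$, and let $\Delta'=e^{-\Omega(L^{3/2})}$ be the failure probability in Lemma 12. Then $t(\Delta+\Delta')=o(1)$.

(a) Accept when the estimate exceeds $0.45\mu$. By Lemma 12, a correct estimate is at most $(5/12+o(1))\mu$ in the null case and at least $(1/2-o(1))\mu$ in the planted case. So the acceptance probabilities differ by at least $0.8-o(1)$, contradicting Lemma 13.

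(b) Replace each output by its minimum with $\mu$. On a valid input this does not increase $|Z-\mu^*|$: if any output changes, the new sum lies between $\mu\ge\mu^*$ and the old sum. The new sum is always at most $t\mu$. So by Lemma 12 its mean is at most $(5/12+o(1))\mu$ in the null case and at least $(1/2-o(1))\mu$ in the planted case.

On the other hand, apply Lemma 13 to the test "the output exceeds $z$" and integrate over $z\in[0,\mu]$. The two means of each tree differ by at most $\Delta\mu$. The two means of the sum then differ by $o(\mu)$, a contradiction.

(c) Let a tree accept if it outputs a point of kernel value at least $n\mu/6$. In the null case this has probability at most $\Delta'$. By Lemma 13, it has probability at most $\Delta+\Delta'$ in the planted case. So some tree accepts with probability $o(1)$.

By Lemma 12, however, with probability $1-\Delta'$ the planted point has kernel value above $n\mu/6$ and contributes $(1/2\pm o(1))\mu^*$. It must then be output with probability at least $1/2$, a contradiction. □

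*Proof of Theorem 16.* We use Theorem 15 with $\gamma=1/2$. By Remark 6, a $t$-probe data-structure with $m\ge2$ cells satisfies

$$\ln2+t\ln m>\frac{L^2}{8\ln w'},\qquad w'=\max(tw+1,L^{20}),$$

whenever $w'\le\mu^{-1/2}$. This gives the lower bound in part 1, and Theorem 14 gives the upper bound.

For part 2 we may assume $t\le L$. Then $\ln w'=O(\ln L)$ and $\ln m=O(L)$, so $t=\Omega(L/\ln L)$.

For part 3, put $w_0=\mu^{-1/(8s)}$. If $\max(t,w)\le w_0^{1/800}$, then Theorem 15 with cost $w_0$ gives $\ln S>L^2/(8\ln w_0)=sL$, a contradiction. □
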